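\documentclass[10pt, conference, compsocconf]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}
\newtheorem{corollary}{{\bf Corollary}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}

\title{Free Energy Bounds for CSMA Networks\\ from Damped Clique Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper we prove worst-case guarantees for the size $k_{max}$ clique approximation of an ideal CSMA network with $n$ links. They hold for every conflict graph and depend on a single integer $d$. One may take any $d\geq 1$ such that each induced bipartite subgraph has a node of degree at most $d$. For disk graphs one may take $d=2$, whatever the radii and the density.

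We show that if the contribution of each size $k$ clique is multiplied by $d^{1-k}$, the clique approximation becomes an upper bound on the exact entropy at every achievable throughput vector. None of these factors can be increased, either for the class of graphs with a given $d$ or for the class of disk graphs.

Next we compare the normalizing constant $Z$ with its size $k_{max}$ clique estimate $Z'$, optimized over the achievable throughput vectors. For $k_{max}\geq 2$ and all back-off rates we obtain $\ln Z'/(2d+1)\leq \ln Z\leq d\ln Z'$. When $k_{max}=n$, the factor $d$ is the best possible over all graphs with a given $d$. As a by-product we find, for every conflict graph, all the nonnegative edge weights for which the reweighted Bethe entropy is an upper bound.
\end{abstract}

\section{Introduction}
The ideal model of a carrier sense multiple access (CSMA) network has a product form stationary distribution \cite{boorstyn}, and each achievable throughput vector is attained by exactly one vector of back-off rates \cite{jiang,vandeven}. The logarithms of these rates form the gradient of $-H$, where $H(\phi)$ is the largest entropy of a random schedule with throughput vector $\phi$. An explicit approximation of $H$ therefore gives explicit back-off rates.

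Yun, Shin and Yi \cite{yun} used the Bethe entropy for this purpose. Van Houdt \cite{vanhoudt} refined it into the size $k_{max}$ clique approximation, which has one region for each clique of at most $k_{max}$ links. Its rates can be computed from one-hop information. For $k_{max}=n$ it is the Kikuchi approximation \cite{yedidia} also proposed by Swamy et al.\ \cite{swamy}, and it is exact if the conflict graph is chordal. On the random geometric graphs that motivate it, which are typically not chordal, its accuracy was assessed in \cite{vanhoudt,swamy} by numerical experiments.

General results on graphical models say little about such graphs. The Bethe estimate of the normalizing constant is a lower bound if the conflict graph is bipartite \cite{ruozzi}. The tree-reweighted entropy \cite{trw} is an upper bound on any graph, but its edge weights sum to at most $n-1$, so their average vanishes as the network becomes dense. The weights that keep the reweighted Bethe entropy concave \cite{loh} are similarly limited. The approximation ratio of Cosson and Shah \cite{cosson}, which concerns nonnegative potentials, also deteriorates with the edge density.

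The aim of this paper is to relate the clique approximation to the exact entropy on arbitrary conflict graphs and at arbitrary loads. The relevant parameter turns out to be the density of the {\it induced bipartite} subgraphs. We measure it by an integer $\sigma(G)$, which is at most the largest minimum degree of such a subgraph and at most $2$ for any disk graph. Let $d\geq\sigma(G)$ be an integer. We make the following contributions.

First, we reduce entropy bounds to a rank condition on the cliques that are busy all the time (Section \ref{sec:tight}). For every conflict graph this gives the exact set of nonnegative edge weights for which the reweighted Bethe entropy bounds $H$ from above (Section \ref{sec:bethe}).

Second, we introduce the {\it damped} clique approximation, in which a size $k$ clique has weight $d^{1-k}$. Our main result is that it bounds $H$ from above on the entire set of achievable throughput vectors (Section \ref{sec:general}).

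Third, we show that for $k_{max}\geq2$ the undamped approximation, optimized over the achievable throughput vectors, underestimates $\ln Z$ by a factor of at most $d$ and overestimates it by a factor of at most $2d+1$ (Section \ref{sec:ratio}). On disk graphs these factors are $2$ and $5$.

Finally, we show that no weight $d^{1-k}$ can be increased on the class of graphs with $\sigma(G)\leq d$, nor on disk graphs when $d=2$. We also show that $d$ is exactly the worst-case factor by which the size $n$ clique approximation underestimates $\ln Z$ on the former class (Section \ref{sec:sharp}).

The model and the approximations are recalled in Sections \ref{sec:model} and \ref{sec:entropy}, and Section \ref{sec:conc} concludes. All our guarantees are aggregates over the network. We do not bound the throughput error of an individual link.

We close this section with the origin of our tools. The maximum principle of Section \ref{sec:tight}, in which a Hessian is traced against a covariance matrix on a face of a polytope, is adapted from \cite{openai}. There it gives a lower bound on the entropy of perfect matchings. The parameter $\sigma(G)$ rests on the bipartite rigidity theory of Kalai, Nevo and Novik \cite{knn}, whose theorem on planar graphs gives the value $2$ for disk graphs. The main new ingredient is a rank inequality for cliques of mixed sizes (Theorem \ref{th:rank}). Its proof counts the dimensions of generic subspaces of a tensor product, a device known from quantum satisfiability \cite{laumann,ambainis}.

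\section{System model}\label{sec:model}
The $n$ links are the nodes of a conflict graph $G=(V,E)$ with $E\neq\emptyset$, and $\cN_i$ is the set of neighbors of link $i$. Neighbors cannot transmit together, so the state space $\Omega$ consists of the independent sets of $G$. We identify these with their indicator vectors $x\in\{0,1\}^n$. With transmissions of mean length one and back-off rates $\nu_i>0$, the stationary distribution is \cite{boorstyn}
\[ p(x)=\frac{1}{Z}\prod_{i\in V}\nu_i^{x_i},\qquad Z=\sum_{x\in\Omega}\prod_{i\in V}\nu_i^{x_i}. \]
Its mean is the throughput vector. Let $\bar\Gamma$ be the convex hull of $\Omega$. The achievable throughput vectors form its interior $\Gamma$ \cite{jiang}, and we write $\nu(\phi)$ for the rates that achieve $\phi\in\Gamma$. For $A\subseteq V$ we put $\phi(A)=\sum_{i\in A}\phi_i$. We denote the subgraph induced by $A$ as $G[A]$ and its edge set as $E(A)$.

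We call $G$ a {\it disk graph} if its nodes are disks in the plane, of arbitrary radii, and two nodes are adjacent exactly when their disks intersect. The conflict graphs simulated in \cite{vanhoudt} are disk graphs with equal radii.

\section{Entropy and clique approximations}\label{sec:entropy}
For $\phi\in\bar\Gamma$ let $H(\phi)$ be the largest entropy of a distribution on $\Omega$ with mean $\phi$. By compactness $H$ is upper semicontinuous. The Gibbs variational principle reads
\begin{align}\label{eq:gibbs}
\ln Z=\max_{\phi\in\bar\Gamma}\Big(H(\phi)+\sum_{i\in V}\phi_i\ln\nu_i\Big),
\end{align}
and the maximum is attained at the throughput vector.

We use the following standard facts on exponential families \cite[Chapter 3]{wj}. Let $F$ be the face of $\bar\Gamma$ that has $\phi$ in its relative interior and let $D_F$ be the linear space parallel to $F$. The distribution that attains $H(\phi)$ has the form $b(x)\propto e^{\theta\cdot x}$ on $\Omega\cap F$, for a unique $\theta\in D_F$. Its covariance matrix $C$ is positive definite on $D_F$. The restriction of $H$ to $F$ is smooth near $\phi$, with gradient $-\theta$ and Hessian $-C^{-1}$. In particular $\ln\nu_i(\phi)=-\partial H/\partial\phi_i$ on $\Gamma$.

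It is convenient to write the clique approximation in M\"obius form, as is customary for Kikuchi approximations \cite{an}. For $t\in[0,1]$ let
\[ g(t)=(1-t)\ln(1-t),\qquad h(t)=-t\ln t-g(t), \]
with $0\ln 0=0$. Let $\cK$ be the set of cliques of $G$ with at least two links. The contribution of $K\in\cK$ is
\begin{align}\label{eq:IK}
I_K(\phi)=\sum_{A\subseteq K}(-1)^{|K|-|A|}g(\phi(A)).
\end{align}
For an edge this is the mutual information between its two links. For $k\geq1$ put
\begin{align}\label{eq:Hk}
H^{(k)}(\phi)=\sum_{i\in V}h(\phi_i)-\sum_{K\in\cK:|K|\leq k}I_K(\phi).
\end{align}
For a clique $A$ with $1\leq|A|\leq k$, the coefficient of $-g(\phi(A))$ in \eqref{eq:Hk} is $1+\sum_{s=|A|+1}^{k}(-1)^{s-|A|}n_{A,s}$, where $n_{A,s}$ counts the size $s$ cliques that contain $A$. These are the counting numbers of \cite[Theorem 2]{vanhoudt}, once the two regions attached to each single link are merged. Hence $H^{(k)}$ is the entropy of the clique approximation with $k_{max}=k$, and its back-off rates $\nu_i^{(k)}$ obey $\ln\nu_i^{(k)}=-\partial H^{(k)}/\partial\phi_i$. In particular $\nu_i^{(1)}=\phi_i/(1-\phi_i)$.

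On $[0,1]$ we have $g(t)=-t+\sum_{m\geq2}t^m/(m(m-1))$. Inclusion-exclusion turns \eqref{eq:IK} into
\begin{align}\label{eq:series}
I_K(\phi)=\sum_{m\geq|K|}\frac{1}{m(m-1)}\sum_{\substack{(i_1,\ldots,i_m):\\ \{i_1,\ldots,i_m\}=K}}\phi_{i_1}\cdots\phi_{i_m}.
\end{align}
Thus $I_K(\phi)\geq0$, with equality if and only if $\phi_i=0$ for some $i\in K$, and $H^{(k)}$ is nonincreasing in $k$. Moreover, for $0\leq t\leq1$,
\begin{align}\label{eq:scale}
I_K(t\phi)\leq t^{|K|}I_K(\phi),\qquad I_{\{i,j\}}(\phi)\geq\phi_i\phi_j.
\end{align}

Given nonnegative weights $w=(w_K)_{K\in\cK}$, we define
\[ H_w(\phi)=H^{(1)}(\phi)-\sum_{K\in\cK}w_KI_K(\phi), \]
and we call $w$ {\it valid} for $G$ if $H\leq H_w$ on all of $\bar\Gamma$.

\section{Tight cliques}\label{sec:tight}
In this section we give a sufficient condition for validity in which no entropies appear. A clique $T\in\cK$ is {\it tight} at $\phi\in\bar\Gamma$ if $\phi(T)=1$ and $\phi_i>0$ for all $i\in T$. Let $\cT(\phi)$ be the set of tight cliques and let $r(\phi)$ be the rank of their indicator vectors over $\R$. Note that in any distribution with mean $\phi$, every state of positive probability meets every tight clique in exactly one link.

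\begin{theorem}\label{th:max}
The weights $w$ are valid if
\begin{align}\label{eq:crit}
\sum_{T\in\cT(\phi)}w_T\leq r(\phi)\quad\mbox{for all }\phi\in\bar\Gamma.
\end{align}
\end{theorem}
\begin{proof}
Fix $\epsilon>0$. The function $f=H-H_w+\epsilon\|\cdot\|^2$ is upper semicontinuous, so it attains its maximum over $\bar\Gamma$ at some $\phi$. Let $F$, $b$ and $C$ be as in Section \ref{sec:entropy} and suppose that $\dim F\geq1$. For a function $u$ on $F$ that is smooth near $\phi$, define
\[ Lu=\sum_{x\in\Omega\cap F}b(x)\frac{d^2}{dt^2}u(\phi+t(x-\phi))\Big|_{t=0}. \]
This is the trace on $D_F$ of $C$ times the Hessian of $u$. Hence $LH=-\dim F$.

Let $A$ be a clique. If $\phi(A)\in\{0,1\}$, the total throughput of $A$ is constant on $F$. Otherwise $g$ and $h$ are smooth at $\phi(A)$. Therefore $f$ is smooth on $F$ near $\phi$. Under $b$ the variable $x(A)$ takes values in $\{0,1\}$, so its variance is $\phi(A)(1-\phi(A))$. Since $h''(t)=-1/(t(1-t))$, we get
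\[ LH^{(1)}=-|U|,\qquad U=\{i\in V \mid 0<\phi_i<1\}. \]
Since $g''(t)=1/(1-t)$, applying $L$ to the term $g(\phi(A))$ gives $\phi(A)-1_{\{\phi(A)=1\}}$.

We insert this in \eqref{eq:IK}. The linear terms cancel because $|K|\geq2$. The indicators all vanish if $\phi(K)<1$. If $\phi(K)=1$, they select the sets $A$ that contain $\{i\in K\mid\phi_i>0\}$, and their alternating sum is zero unless this set equals $K$. Thus $LI_K=-1_{\{K\in\cT(\phi)\}}$ and
\begin{align}\label{eq:Lf}
Lf=|U|-\dim F-\sum_{T\in\cT(\phi)}w_T+2\epsilon\,\mathrm{tr}\,C.
\end{align}
Every tight clique lies in $U$. A vector of $D_F$ vanishes outside $U$ and sums to zero on each tight clique, so $\dim F\leq|U|-r(\phi)$. By \eqref{eq:crit} and \eqref{eq:Lf} we find $Lf>0$, which is impossible at a maximum.

Therefore $\phi\in\Omega$, where $H$ and $H_w$ are both zero. This shows that $H-H_w\leq\epsilon n$ on $\bar\Gamma$, and we let $\epsilon$ tend to zero.
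\end{proof}

\section{Damped clique approximation}\label{sec:damped}
We now look for weights that satisfy \eqref{eq:crit}. We begin with the special case in which only the edges carry weight.

\subsection{Reweighted Bethe approximation}\label{sec:bethe}

\begin{theorem}\label{th:bethe}
If $w$ is valid, then
\begin{align}\label{eq:forest}
\sum_{e\in E(B)}w_e\leq|B|-1
\end{align}
for every nonempty $B\subseteq V$ such that $G[B]$ is bipartite. If $w_K=0$ whenever $|K|\geq3$, this condition is also sufficient.
\end{theorem}
\begin{proof}
For necessity we may assume that $G[B]$ is connected and $|B|\geq2$. Let $\phi$ equal $1/2$ on $B$ and $0$ elsewhere. Every edge of $G[B]$ is tight, so the only distribution with mean $\phi$ is uniform on the two sides of $G[B]$. Hence $H(\phi)=\ln2$. Further, $I_e(\phi)=\ln2$ for $e\in E(B)$ and all other $I_K(\phi)$ vanish. So $H_w(\phi)=(|B|-\sum_{e\in E(B)}w_e)\ln2$, and \eqref{eq:forest} follows.

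For sufficiency take $\phi\in\bar\Gamma$ and a distribution with mean $\phi$. Let $B$ be the node set of a component of the graph formed by the tight edges. A state of positive probability contains exactly one end of each tight edge. The component is therefore bipartite, and each such state meets $B$ in one of its two sides. Both sides occur because $\phi>0$ on $B$. Hence both sides are independent in $G$, and $G[B]$ is bipartite.

By \eqref{eq:forest} the tight edges within $B$ have total weight at most $|B|-1$. They contain a spanning tree of $B$, so their rank is at least $|B|-1$. Summing over the components gives \eqref{eq:crit}.
\end{proof}

The tree-reweighted bound of \cite{trw} requires \eqref{eq:forest} for {\it all} nonempty sets $B$. In a CSMA network only the sets that induce a bipartite graph matter.

\subsection{Stress number}
A bipartite graph is called {\it $d$-stress free} if one can assign vectors $a_v\in\R^d$ to its nodes such that the system
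\begin{align}\label{eq:stress}
\sum_{v:\,uv\text{ is an edge}}y_{uv}\,a_v=0\quad\mbox{for every node }u,
\end{align}
with one real unknown $y_{uv}=y_{vu}$ per edge, has only the zero solution. This is generic $(d,d)$-stress freeness in the sense of \cite{knn}. The property survives small perturbations of the vectors, so we may assume that none of them is zero. It also survives an increase of $d$. Counting the equations in \eqref{eq:stress} shows that a $d$-stress free graph has at most $d$ times as many edges as nodes.

Define the {\it stress number} $\sigma(G)$ as the least integer $d\geq1$ for which every induced bipartite subgraph of $G$ is $d$-stress free. Let $\delta(G)$ be the largest minimum degree of an induced bipartite subgraph of $G$.

\begin{lemma}\label{lem:sigma}
We have $\sigma(G)\leq\delta(G)\leq2\sigma(G)$. If $G$ is a disk graph or a planar graph, then $\sigma(G)\leq2$.
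\end{lemma}
\begin{proof}
Put $d=\delta(G)$ and choose vectors $a_v\in\R^d$ of which any $d$ or fewer are linearly independent. Suppose that \eqref{eq:stress} has a nonzero solution on an induced bipartite subgraph. The ends of the edges with $y_{uv}\neq0$ induce a bipartite subgraph, so one of them lies on at least one and at most $d$ of these edges. The equation at this node cannot hold. Thus $\sigma(G)\leq\delta(G)$. The edge count above gives $\delta(G)\leq2\sigma(G)$.

Triangle-free disk graphs are planar \cite{malesinska}, and planar bipartite graphs are $2$-stress free \cite[Theorem 1.5]{knn}. This proves the last claim.
\end{proof}

\subsection{General case}\label{sec:general}
Larger cliques cannot be handled by the argument of Theorem \ref{th:bethe}, because their number may be exponential in their rank. Take for instance the complete $q$-partite graph with parts of size two, which is realized by equal disks centered at the corners of a regular $2q$-gon. At $\phi_i=1/q$ it has $2^q$ tight cliques, while $r(\phi)=q+1$. The next theorem shows that $\sigma(G)$ controls this growth for all clique sizes at once.

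\begin{theorem}\label{th:rank}
For any integer $d\geq\sigma(G)$ and any $\phi\in\bar\Gamma$,
\begin{align}\label{eq:rank}
\sum_{T\in\cT(\phi)}d^{\,1-|T|}\leq r(\phi).
\end{align}
\end{theorem}
\begin{proof}
See Appendix \ref{app:rank}.
\end{proof}

The idea is to replace the scalar coefficients in a linear relation between tight cliques by vectors. The coefficient of $T$ is confined to a subspace of relative dimension $d^{-|T|}$. For suitable subspaces no nontrivial relation remains, and \eqref{eq:rank} follows by comparing dimensions.

Theorems \ref{th:max} and \ref{th:rank} together give our main result.

\begin{theorem}\label{th:main}
For any conflict graph $G$, any integer $d\geq\sigma(G)$ and any $\phi\in\bar\Gamma$, we have $H(\phi)\leq\tilde H_d(\phi)$, where
\begin{align}\label{eq:main}
\tilde H_d(\phi)=\sum_{i\in V}h(\phi_i)-\sum_{K\in\cK}d^{\,1-|K|}I_K(\phi).
\end{align}
In particular one may take $d=\delta(G)$, and $d=2$ if $G$ is a disk graph or a planar graph.
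\end{theorem}

We call $\tilde H_d$ the damped clique approximation. On a chordal graph we have $\delta(G)=1$, and the bound with $d=1$ is an equality by \cite{vanhoudt,swamy}. On disk graphs the bound is an average of the size $k$ clique approximations:
\[ H(\phi)\leq\tilde H_2(\phi)=\sum_{k\geq1}2^{-k}H^{(k)}(\phi). \]
For the example above with $q=3$, one finds $H=\ln3$ and $\tilde H_2=\ln9$, whereas $H^{(n)}=\ln(9/16)$ is negative. For comparison, the densest graph in the first experiment of \cite{vanhoudt} has $100$ nodes and $788$ edges. Tree reweighting allows an average edge weight of at most $99/788<0.13$ there. Theorem \ref{th:main} allows weight $1/2$ on every edge, together with $1/4$ on every triangle, and so on.

The back-off rates of the damped approximation are
\begin{align}\label{eq:rates}
\tilde\nu_i=\nu_i^{(1)}\prod_{k=2}^{n}\Big(\nu_i^{(k)}\big/\nu_i^{(k-1)}\Big)^{d^{1-k}}.
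\end{align}
The ratios in \eqref{eq:rates} are the factors of the recursion in \cite[Corollary 1]{vanhoudt}. Given $d$, a link can thus compute $\tilde\nu_i$ from its one-hop neighborhood.

\section{Free energy guarantees}\label{sec:ratio}
In this section we return to the undamped approximation. Its estimate $Z^{(k)}$ of the normalizing constant is defined by
\begin{align}\label{eq:Zk}
\ln Z^{(k)}=\max_{\phi\in\bar\Gamma}\Big(H^{(k)}(\phi)+\sum_{i\in V}\phi_i\ln\nu_i\Big).
\end{align}

\begin{theorem}\label{th:ratio}
Let $d\geq\sigma(G)$ be an integer, $\gamma=2d+1$ and $k\geq2$. For all $\phi\in\bar\Gamma$,
\begin{align}\label{eq:inter}
H(\phi)\leq dH^{(k)}(\phi/d),\qquad H^{(k)}(\phi)\leq\gamma H(\phi/\gamma).
\end{align}
Consequently, for all back-off rates,
\begin{align}\label{eq:ratio}
\frac{1}{2d+1}\ln Z^{(k)}\leq\ln Z\leq d\ln Z^{(k)}.
\end{align}
\end{theorem}
\begin{proof}
As $h$ is concave and $h(0)=0$, we have $ch(t/c)\geq h(t)$ for $c\geq1$. Together with \eqref{eq:scale} and $I_K\geq0$ this gives $dH^{(k)}(\phi/d)\geq\tilde H_d(\phi)$. The first inequality in \eqref{eq:inter} now follows from Theorem \ref{th:main}.

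For the second one we start by ordering the links. Let $W\subseteq V$ be nonempty. Draw two states independently from a distribution with mean $\phi$ and let $X$ and $Y$ be their intersections with $W$. Their symmetric difference $X\triangle Y$ induces a bipartite graph, which has at most $d|X\triangle Y|$ edges. Hence
\begin{align*}
\sum_{i\in W}\phi_i&\big(\phi_i+\phi(\cN_i\cap W)\big)\\
&=\mathbb{E}\big[\,|X\cap Y|+|E(X\triangle Y)|\,\big]\\
&\leq d\,\mathbb{E}\big[\,|X|+|Y|\,\big]=2d\,\phi(W).
\end{align*}
So some $i\in W$ has $\phi_i+\phi(\cN_i\cap W)\leq2d$. Starting from $W=V$, we repeatedly remove such a link and place it last among the links of $W$. Put $\psi=\phi/\gamma$ and let $s_i$ be the sum of $\psi_j$ over the neighbors $j$ that precede $i$. Then $\psi_i+s_i\leq1-1/\gamma$.

We build a random state with mean $\psi$ link by link, as in online contention resolution \cite{ezra}. Let $P_i$ be the probability that no earlier neighbor of $i$ is active. By induction and the union bound, $P_i\geq1-s_i>\psi_i$. If no earlier neighbor is active, we activate $i$ with probability $\psi_i/P_i$. By the chain rule the resulting state has entropy $\sum_iP_ih(\psi_i/P_i)$. The $i$-th term is nondecreasing in $P_i$, so it is at least
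\begin{align*}
(1-s_i)h\Big(\frac{\psi_i}{1-s_i}\Big)&=h(\psi_i)-\int_0^{\psi_i}\!\!\int_0^{s_i}\!\frac{du\,dv}{1-u-v}\\
&\geq h(\psi_i)-\gamma\psi_is_i.
\end{align*}
Summing over $i$, multiplying by $\gamma$ and using \eqref{eq:scale} yields
\[ \gamma H(\psi)\geq H^{(1)}(\phi)-\sum_{\{i,j\}\in E}\phi_i\phi_j\geq H^{(k)}(\phi). \]

Finally, add $\sum_i\phi_i\ln\nu_i$ to both sides of each inequality in \eqref{eq:inter}. As $\phi/d$ and $\phi/\gamma$ lie in $\bar\Gamma$, \eqref{eq:ratio} follows from \eqref{eq:gibbs} and \eqref{eq:Zk}.
\end{proof}

The upper bound on $\ln Z$ remains true if the maximum in \eqref{eq:Zk} is taken over the larger set of all clique beliefs, as is usual for Kikuchi approximations. Our proof of the lower bound does use the restriction to $\bar\Gamma$.

\begin{corollary}
On a disk graph we have $\frac15\ln Z^{(k)}\leq\ln Z\leq2\ln Z^{(k)}$ for all $k\geq2$ and all back-off rates.
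\end{corollary}

Theorem \ref{th:main} also bounds the exact back-off rates from below, in a throughput-weighted geometric mean.

\begin{corollary}
For any integer $d\geq\sigma(G)$ and any $\phi\in\Gamma$,
\begin{align}
&\int_0^1\sum_{i\in V}\phi_i\ln\frac{\nu_i(t\phi)}{\tilde\nu_i(t\phi)}\,dt\geq0,\label{eq:ray}\\
&\sum_{i\in V}\phi_i\ln\frac{\nu_i(\phi)}{\nu_i^{(1)}(\phi)}\geq\sum_{K\in\cK}d^{\,1-|K|}I_K(\phi).\label{eq:point}
\end{align}
\end{corollary}
\begin{proof}
Both $H(t\phi)$ and $\tilde H_d(t\phi)$ tend to zero with $t$, so the integral in \eqref{eq:ray} equals $\tilde H_d(\phi)-H(\phi)$.

By \eqref{eq:gibbs} with $\nu=\nu(\phi)$, the left-hand side of \eqref{eq:point} equals
\[ \Big(\ln Z+\sum_{i\in V}\ln(1-\phi_i)\Big)+\Big(H^{(1)}(\phi)-H(\phi)\Big). \]
Theorem \ref{th:main} bounds the second term, so it suffices to show that the first is nonnegative. Let $q_i$ be the probability that all neighbors of $i$ are idle and put $\beta_i=\nu_i/(1+\nu_i)$, so that $\phi_i=q_i\beta_i$. The entropy of link $i$ given all other links is $q_ih(\beta_i)$, and these conditional entropies sum to at most $H(\phi)$. Hence
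\begin{align*}
\ln Z&\geq\sum_{i}q_i\big(h(\beta_i)+\beta_i\ln\nu_i\big)\\
&=-\sum_iq_i\ln(1-\beta_i)\geq-\sum_i\ln(1-\phi_i),
\end{align*}
where the last step uses the convexity of $-\ln(1-t)$.
\end{proof}

\section{Sharpness}\label{sec:sharp}
We establish two results in this section. The first concerns the weights in Theorem \ref{th:main} and the second the factor $d$ in Theorem \ref{th:ratio}.

\begin{theorem}\label{th:sharp}
(a) Let $d\geq1$ and $k\geq2$ be integers. If the weight $d^{1-k}$ of the size $k$ cliques in \eqref{eq:main} is increased and the other weights are kept, the weights are not valid for some graph with $\delta(G)\leq d$. For $d=2$ this graph can be taken to be a disk graph.

(b) For every graph $G$, the weights $s^{|K|-1}$ are valid if $0\leq s\leq1/\sigma(G)$ and are not valid if $s\geq2/\sigma(G)$.
\end{theorem}
\begin{proof}
(a) Let $G$ be the complete $k$-partite graph with one part of size $m$ and $k-1$ parts of size $d$. An induced bipartite subgraph meets at most two parts, so $\delta(G)\leq d$. Activating a uniformly chosen part shows that the vector with $\phi_i=1/k$ lies in $\bar\Gamma$. Let $J_j>0$ be the value of $I_K(\phi)$ when $|K|=j$.

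Each link of the first part lies in $\binom{k-1}{j-1}d^{j-1}$ cliques of size $j$. Hence $\tilde H_d(\phi)$ is an affine function of $m$ with slope
\begin{align}\label{eq:slope}
h(1/k)-\sum_{j=2}^k\binom{k-1}{j-1}J_j.
\end{align}
By M\"obius inversion of \eqref{eq:IK}, the joint entropy of the links of a clique $K$ equals $\sum_{i\in K}h(\phi_i)-\sum_{A\subseteq K,|A|\geq2}I_A(\phi)$. So \eqref{eq:slope} is the entropy of a size $k$ clique minus that of a size $k-1$ clique. Both have $k$ equally likely states, and the slope is zero. A larger weight on the size $k$ cliques makes the slope negative. For large $m$ we then have $H_w(\phi)<0\leq H(\phi)$.

For $d=2$, place $m$ disjoint disks of radius one with their centers on the horizontal axis. Choose $k-1$ distinct lines through the origin that pass within distance $1/4$ of all these centers. For each line take the two half-planes formed by the points at distance at least $1/4$ from it. These two half-planes are disjoint. The interior of each meets every disk, as well as the interior of every half-plane that belongs to another line. Replacing each half-plane by a sufficiently large disk inside it preserves these finitely many intersections and realizes $G$.

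(b) The first claim follows from Theorem \ref{th:main} and $I_K\geq0$. For the second, take an induced bipartite subgraph $G[B]$ with minimum degree $\delta(G)\geq\sigma(G)$. Then $|E(B)|\geq\sigma(G)|B|/2$, so \eqref{eq:forest} fails when $s\geq2/\sigma(G)$.
\end{proof}

\begin{theorem}\label{th:worst}
For every integer $d\geq1$, the supremum of $\ln Z/\ln Z^{(n)}$ over all conflict graphs with $\sigma(G)\leq d$ and all back-off rates equals $d$. It is approached by graphs with $\delta(G)\leq d$ in which all back-off rates equal one.
\end{theorem}
\begin{proof}
See Appendix \ref{app:worst}.
\end{proof}

For fixed $k$, the factor $2d+1$ in \eqref{eq:ratio} has the right order as well. Take the complete $q$-partite graph with parts of size $d$, set all rates to one and let $q$ grow. Then $Z=1+q(2^d-1)$. At $\phi_i=1/q$ and for $2\leq j\leq k$, there are $O(q^j)$ cliques of size $j$, and each has $I_K(\phi)=O(q^{-j})$ by \eqref{eq:series}. Hence $\ln Z^{(k)}\geq d\ln q-O(1)$, and $2d+1$ cannot be replaced by a number below $d$.

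\section{Conclusions}\label{sec:conc}
In this paper we showed that the induced bipartite subgraphs of the conflict graph control the worst-case behavior of the clique approximation. Damping the size $k$ cliques by $d^{1-k}$, for an integer $d\geq\sigma(G)$, gives an upper bound on the entropy at all achievable loads and keeps the back-off rates explicit and local. For $k_{max}\geq2$ the undamped approximation, optimized over $\bar\Gamma$, determines $\ln Z$ up to factors $d$ and $2d+1$. Over the graphs with $\sigma(G)\leq d$, no damping factor can be increased and the factor $d$ is optimal for $k_{max}=n$.

Several questions remain open. First, we do not know the best constants in \eqref{eq:ratio} for disk graphs, as the graphs in Appendix \ref{app:worst} are not constructed geometrically. Second, our results do not explain the small per-link errors observed in \cite{vanhoudt}, and we do not claim that the rates \eqref{eq:rates} are more accurate than $\nu^{(n)}$ on typical instances. Finally, the entropy bounds are explicit in $\phi$, but we give no efficient algorithm for the maximization in \eqref{eq:Zk}.

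\appendices

\section{Proof of Theorem \ref{th:rank}}\label{app:rank}
\begin{proof}
Links with $\phi_i=0$ lie in no tight clique and deleting them does not increase the stress number, so we assume that $\phi>0$. Write $\cT=\cT(\phi)$ and let $\cX\subseteq\Omega$ be the support of a distribution with mean $\phi$. Then
\begin{align}\label{eq:meet}
|T\cap X|=1\quad\mbox{for all }T\in\cT,\ X\in\cX.
\end{align}
For each link $v$ the set $\cX_v=\{X\in\cX\mid v\in X\}$ is nonempty. Neighbors $u$ and $v$ have $\cX_u\cap\cX_v=\emptyset$.

{\it Step 1: a subspace for each clique.} Consider the space $\bigotimes_{X\in\cX}\R^d$, which has one factor per state and dimension $N=d^{|\cX|}$. For each link $v$ we will choose a linear map
\[ M_v:\R^{d^{|\cX_v|-1}}\to\bigotimes_{X\in\cX_v}\R^d. \]
The links of a clique $K$ use disjoint sets of factors. We can therefore define $M_K$ as the tensor product of the maps $M_v$, for $v\in K$, and the identity on the remaining factors. Its domain has dimension $Nd^{-|K|}$. Let $S_K$ be its image, and note that $S_K\subseteq S_{K'}$ if $K'\subseteq K$.

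We claim that the maps can be chosen such that both of the following hold.
\begin{enumerate}
\item[(i)] Every $M_v$ is injective, so that $\dim S_K=Nd^{-|K|}$.
\item[(ii)] Let $X,Y\in\cX$ be distinct and take $z_e\in S_e$ for each $e\in E(X\triangle Y)$. If $\sum_{e\ni u}z_e=0$ for all $u\in X\triangle Y$, then every $z_e$ is zero.
\end{enumerate}
For a given pair $X,Y$, property (ii) holds if the linear map
\[ \Lambda_{X,Y}:(y_e)_{e\in E(X\triangle Y)}\mapsto\Big(\sum_{e\ni u}M_ey_e\Big)_{u\in X\triangle Y} \]
is injective. A real matrix $\Lambda$ is injective if and only if $\det(\Lambda^\top\Lambda)\neq0$. For each of the maps $M_v$ and $\Lambda_{X,Y}$, this determinant is a polynomial in the entries of $(M_v)_{v\in V}$. A finite product of nonzero real polynomials is nonzero at some point. It thus suffices to make each map injective separately, and for $M_v$ this is clearly possible.

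Fix $X$ and $Y$. The graph $G[X\triangle Y]$ is bipartite with sides $X\setminus Y$ and $Y\setminus X$. It is therefore $d$-stress free, with nonzero vectors $a_v\in\R^d$. For $u\in X\setminus Y$, identify the domain of $M_u$ with the product of the factors in $\cX_u\setminus\{X\}$, and let $M_u$ insert $a_u$ in the factor $X$. For $v\in Y\setminus X$, let $M_v$ insert $a_v$ in the factor $Y$ in the same way. Then
\[ M_{\{u,v\}}\,y=a_u\otimes a_v\otimes y, \]
where $y$ ranges over the product of the factors other than $X$ and $Y$.

Let $(y_e)$ lie in the kernel of $\Lambda_{X,Y}$. The equation at $u\in X\setminus Y$ reads $a_u\otimes\sum_va_v\otimes y_{uv}=0$. As $a_u\neq0$, this gives $\sum_va_v\otimes y_{uv}=0$, and the same holds at the nodes of $Y\setminus X$. Each coordinate of $(y_e)$ therefore solves \eqref{eq:stress} and must vanish. This proves the claim, and we fix maps that satisfy (i) and (ii).

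{\it Step 2: there are no relations.} Take $z_T\in S_T$ for each $T\in\cT$, and for nonempty $A\subseteq V$ put
\[ z(A)=\sum_{T\in\cT:\,A\subseteq T}z_T. \]
Assume that $z(\{v\})=0$ for all $v\in V$. We show by induction on $|A|$ that $z(A)=0$ for every nonempty $A$.

Let $|A|\geq2$. If $A$ is not a clique, the sum is empty. Otherwise pick distinct links $u,v\in A$ and states $X\in\cX_u$ and $Y\in\cX_v$. As $u$ and $v$ are neighbors, $\{u,v\}$ is an edge of $G[X\triangle Y]$. Put $B=A\setminus\{u,v\}$ and
\[ z'_e=z(B\cup e)\quad\mbox{for }e\in E(X\triangle Y). \]
Each term of this sum belongs to a clique that contains $e$, so $z'_e\in S_e$.

Let $i\in X\setminus Y$ and let $T$ be a tight clique that contains $i$. By \eqref{eq:meet}, $T$ contains exactly one link $j$ of $Y$. This link is a neighbor of $i$, so $j\notin X$. Hence $T$ contains exactly one edge of $G[X\triangle Y]$ at $i$, which gives
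\[ \sum_{e\ni i}z'_e=z(B\cup\{i\}). \]
The right-hand side is zero by induction, as $1\leq|B\cup\{i\}|<|A|$. The same argument applies to $i\in Y\setminus X$. By (ii) every $z'_e$ vanishes, and in particular $z(A)=z'_{\{u,v\}}=0$.

No tight clique is a proper subset of another, because $\phi>0$. Therefore $z_T=z(T)=0$ for all $T\in\cT$.

{\it Step 3: comparing dimensions.} The matrix with entries $1_{\{v\in T\}}$, for $v\in V$ and $T\in\cT$, has rank $r(\phi)$. Let $V_0$ be a set of $r(\phi)$ links whose rows span its row space. Every $z(\{v\})$ is then a linear combination of the vectors $z(\{u\})\in S_{\{u\}}$ with $u\in V_0$. By Step 2 the map
\[ \bigoplus_{T\in\cT}S_T\to\bigoplus_{u\in V_0}S_{\{u\}},\qquad (z_T)_T\mapsto(z(\{u\}))_u, \]
is injective. By (i) this gives $\sum_{T\in\cT}Nd^{-|T|}\leq r(\phi)N/d$, which is \eqref{eq:rank}.
\end{proof}

\section{Proof of Theorem \ref{th:worst}}\label{app:worst}
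\begin{proof}
As $Z>1$, Theorem \ref{th:ratio} shows that $\ln Z^{(n)}>0$ and that the ratio is at most $d$. A complete graph attains this value for $d=1$. Let $d\geq2$ be fixed and $N$ large, and put
\[ \ell=\lceil\ln N\rceil,\qquad\epsilon=\ell^{-3},\qquad m=\ell^5. \]
Let $V$ consist of $d$ disjoint cliques of size $N$. Each pair of links from different cliques is nonadjacent with probability $\epsilon$, independently of the other pairs. Independent sets have at most $d$ links, so $\delta(G)\leq d$. We need a graph with two properties.
\begin{enumerate}
\item[(i)] For all $A,B\subseteq V$ of size $m$, at most $12\epsilon m^2$ pairs $(i,j)\in A\times B$ consist of distinct nonadjacent links.
\item[(ii)] There are at least $\mu N^d/2$ independent sets of size $d$, where $\mu=\epsilon^{d(d-1)/2}$.
\end{enumerate}
For given $A$ and $B$, the number of unordered nonadjacent pairs in (i) is dominated by a binomial variable with mean $\epsilon m^2=\ell^7$. By the Chernoff bound it exceeds $6\ell^7$ with probability at most $2^{-6\ell^7}$. There are at most $(dN)^{2m}=e^{O(\ell^6)}$ choices of $A$ and $B$, so (i) fails with probability at most $e^{-\ell^7}$. The count in (ii) has mean $\mu N^d$ and is at most $N^d$, so (ii) holds with probability at least $\mu/2>e^{-\ell^7}$.

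Fix a graph with both properties and set all back-off rates to one. By (ii),
\begin{align}\label{eq:Zlow}
\ln Z\geq d\ln N-O(\ln\ell).
\end{align}

Let $\phi\in\bar\Gamma$, so that $\phi(V)\leq d$. Call a link {\it light} if $\phi_i\leq1/m$, and let $\lambda\leq d$ be the total throughput of the light links. We use $h(t)\leq t\ln(1/t)+t$. In the sum of the terms $\phi_i\ln(1/\phi_i)$, the light links contribute at most $\lambda\ln(dN/\lambda)$ by concavity, and the other links at most $d\ln m$. Hence
\begin{align}\label{eq:H1up}
H^{(n)}(\phi)\leq H^{(1)}(\phi)\leq\lambda\ln N+O(\ln\ell),
\end{align}
uniformly in $\phi$.

Fix $\eta>0$ and suppose that $\lambda>1+\eta$. Let $\pi$ be the distribution that gives mass $\phi_i/\lambda$ to each light link $i$. Its entries are at most $1/m$, so it is a convex combination of uniform distributions on sets of size $m$. By (i), two independent samples from $\pi$ are equal or nonadjacent with probability at most $1/m+12\epsilon\leq13\ell^{-3}$. For large $N$, it follows that $\ell$ independent samples form a clique of size $\ell$ with probability at least $1/2$. Keeping only the terms of degree $\ell$ in \eqref{eq:series}, we obtain
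\[ \sum_{K\in\cK:|K|=\ell}I_K(\phi)\geq\frac{\lambda^\ell}{2\ell(\ell-1)}\geq\frac{(1+\eta)^\ell}{2\ell^2}. \]
For large $N$ this exceeds $H^{(1)}(\phi)=O(\ell)$, so $H^{(n)}(\phi)<0$.

The maximum in \eqref{eq:Zk} is therefore attained with $\lambda\leq1+\eta$, and \eqref{eq:H1up} gives $\ln Z^{(n)}\leq(1+\eta)\ln N+O(\ln\ell)$. Combined with \eqref{eq:Zlow}, the ratio is at least $d/(1+\eta)-o(1)$. As $\eta$ is arbitrary, the supremum equals $d$.
\end{proof}

\end{document}
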